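\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Recovery Guarantees for Look Ahead Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterative Look Ahead Thresholding uses a second gradient, weighted by a parameter $\eta$, to choose which entries of an iterate to keep. For matrices of operator norm one and $0\le\eta\le1$, Ashbrock proved that it recovers all $s$-sparse vectors if $\delta_{2s}<(1+\sqrt{1+4\eta^2})^{-2}$. We show that the exact threshold is $2/3$ for every $\eta$ in this range. For normalized Gaussian matrices we give an explicit larger weight for which order $\sqrt{ds\log(ed/s)}$ measurements give global convergence in dimension $d$. When $s$ is at most a small power of $d$, we prove that every weight fails just below this order.
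\end{abstract}

\maketitle

\section{Introduction}

A signal with few non-zero entries is determined by far fewer linear measurements than its dimension. Compressed sensing asks how to turn this fact into an algorithm: given an $m\times d$ matrix $A$ and $y=Ax^*$, we wish to find the $s$-sparse vector $x^*$. Iterative hard thresholding (IHT) \cite{BD}, hard thresholding pursuit \cite{HTP} and CoSaMP \cite{NT} all do so when $A$ has a suitable restricted isometry property (RIP). Each of them enforces sparsity by keeping the largest entries of a vector.

Ashbrock \cite{Ash} proposed letting the measurements take part in this choice. The resulting algorithm, Iterative Look Ahead Thresholding (ILAT), has a weight $\eta\ge0$ and reduces to IHT at $\eta=0$. The main convergence theorem of \cite{Ash} says that if $\|A\|_{op}=1$ and $0\le\eta\le1$, then ILAT recovers $x^*$ provided
\begin{equation}\label{old}
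\delta_{2s}<\frac{1}{\big(1+\sqrt{1+4\eta^2}\big)^2}.
\end{equation}
The right side falls from $0.25$ to about $0.095$ as $\eta$ grows. Yet in the experiments of \cite{Ash} looking ahead improves recovery, and it does so for weights much larger than the theory predicts. Two questions follow. What RIP does ILAT really need? And, as asked in \cite{Ash}, how should $\eta$ be chosen?

We answer the first question exactly. Under the same hypotheses, \eqref{old} can be replaced by
\[
\delta_{2s}<2/3
\]
for every $\eta\in[0,1]$, with or without noise. For no $\eta$ can this constant be raised.

We answer the second question for Gaussian matrices scaled to norm one, the ensemble used in those experiments. An explicit weight of order $(d/m)^{3/2}$ makes ILAT converge from every starting point once $m$ is of order $\sqrt{ds\log(ed/s)}$. For $s$ up to a small power of $d$, every weight fails at a small constant multiple of this number. All weights in $[0,1]$ continue to fail up to order $d^{2/3}(s\log d)^{1/3}$. So looking ahead gives a provable gain by a power of the dimension.

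Section \ref{background} fixes notation and reviews earlier work. Section \ref{worst} proves convergence for $\delta_{2s}<2/3$. Section \ref{average} treats Gaussian matrices, and Section \ref{counter} gives the matching counterexamples.

\section{Background Information}\label{background}

All vectors are real and $\|\cdot\|$ is the Euclidean norm. We write $v_U$ for $v$ with its entries outside $U$ set to zero. The constant $\delta_k$ of $A$ is the least $\delta\geq0$ such that
\[
(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2
\]
for all $k$-sparse $v$. The cost function is $C(x)=\|y-Ax\|^2$. We will constantly use the commuting matrices
\[
G=A^*A,\qquad M=I-G,\qquad R=GM=M-M^2 .
\]
If $\|A\|_{op}\le1$, then $0\preceq M\preceq I$ and $0\preceq R\preceq \frac14I$.

\subsection{Iterative Hard Thresholding}
Let $H_s$ keep the $s$ entries of largest magnitude. IHT is the iteration $x^t=H_s(x^{t-1}+A^*(y-Ax^{t-1}))$. There are two standard ways to analyze it.

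The first bounds the error caused by one thresholding. Shen and Li \cite{SL} proved that
\begin{equation}\label{golden}
\|H_s(z)-x^*\|\le\tfrac{1+\sqrt5}{2}\|z-x^*\|
\end{equation}
and that the constant is tight. By this route Zhao and Luo \cite{ZL} obtained convergence for $\delta_{3s}<(\sqrt5-1)/2\approx0.618$, which remains the reference bound in recent work \cite{MZ}. At order $2s$, Xie \cite{Xie} obtained $\delta_{2s}<0.3568$. These results do not assume $\|A\|_{op}\le1$. With that assumption, Lemma \ref{basic}(i) below lets the argument of \cite{ZL} run at order $2s$, with the same constant $0.618$.

The second way, due to Garg and Khandekar \cite{GK}, shows that $C$ decreases geometrically. When $\|A\|_{op}\le1$ it gives $\delta_{2s}<1/2$.

Both arguments use the fact that $H_s(z)$ is a nearest sparse vector to $z$. Look ahead thresholding gives up this property, so neither applies to the weights $\eta>0$ that concern us.

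\subsection{Look Ahead Thresholding}
Given $z\in\R^d$, let $\ell=z-\eta\nabla C(z)$ be the \emph{look ahead point}, and give coordinate $i$ the score
\begin{equation}\label{score}
\sigma_i=z_i^2-2\eta z_i\frac{\partial C}{\partial x_i}(z)=\ell_i^2-(\ell_i-z_i)^2 .
\end{equation}
The rule of \cite{Ash} is $H_{s,\eta}(z)=z_\Omega$, where $\Omega$ indexes the $s$ largest scores. Ties may be broken in any way. Starting from an $s$-sparse $x^0$, ILAT repeats
\begin{enumerate}
\item $a^t=x^{t-1}+A^*(y-Ax^{t-1})$,
\item $x^t=H_{s,\eta}(a^t)$.
\end{enumerate}
In \cite{Ash} the starting point is $x^0=0$.

The closest relatives of this rule are optimal $k$-thresholding \cite{Zhao}, which minimizes $C(z_\Omega)$ exactly, and its first order approximation, natural thresholding \cite{ZLnat}. For ILAT itself we know of no improvement on \eqref{old}.

Throughout, $S$ is a set of exactly $s$ indices containing the support of the sparse target $x^*$. For a step that selects $\Omega$ we put
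\[
D=S\setminus\Omega,\qquad F=\Omega\setminus S,\qquad T=S\cup\Omega .
\]
Then $|D|=|F|$, and $\sigma_i\le\sigma_j$ for all $i\in D$ and $j\in F$. If $y=Ax^*$ and $h=x^{t-1}-x^*$, then
\begin{equation}\label{errors}
a^t-x^*=Mh,\qquad \nabla C(a^t)=2Rh,\qquad \ell-x^*=(M-2\eta R)h .
\end{equation}

\section{Iterative Look Ahead Thresholding Converges When $\delta_{2s}<2/3$}\label{worst}

The tightness of \eqref{golden} suggests that Euclidean distance is the wrong measure of progress. We will build another norm, depending on $A$ and $S$, in which every step of ILAT shrinks the error. In this section $\|A\|_{op}\le1$ and $\delta=\delta_{2s}<2/3$.

\subsection{Technical Lemmas}
Write $\ip{u}{v}_M=\ip{u}{Mv}$ and $\|v\|_M^2=\ip vv_M$. The RIP says that $\|v\|_M^2\le\delta\|v\|^2$ for $2s$-sparse $v$. Define
\[
V(v)=\|v\|_M^2-\|(Mv)_S\|^2,\qquad W(v)=\sqrt{V(v)+\kappa\|v\|^2},
\]
where the constant $\kappa$ and our rate $\rho$ are
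\begin{equation}\label{rho}
\kappa=\frac{2-3\delta}{13},\qquad \rho=\sqrt{\frac{\delta}{\delta+\kappa}}=\sqrt{\frac{13\delta}{2+10\delta}}<1 .
\end{equation}

\begin{lemma}\label{basic}
The following hold for every $v\in\R^d$.
\begin{enumerate}
\item[(i)] If $|U|\le2s$, then $\|(Mv)_U\|\le\sqrt\delta\,\|v\|_M$.
\item[(ii)] $V(v)=\ip{v}{Rv}+\|(Mv)_{S^c}\|^2$. In particular $V\ge0$ and $W$ is a norm.
\item[(iii)] If $\omega$ is supported on $S$, then $V(v)\le\|v\|_M^2-2\ip v\omega_M+\|\omega\|^2$.
\item[(iv)] If $v$ is $2s$-sparse, then $V(v)\le\rho^2W(v)^2$ and $\kappa\|v\|^2\le W(v)^2\le(\delta+\kappa)\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $u=(Mv)_U$. Then $\|u\|^2=\ip vu_M\le\|v\|_M\sqrt\delta\|u\|$. Part (ii) follows from $R=M-M^2$. Part (iii) is the expansion of $\|(Mv)_S-\omega\|^2\ge0$. Part (iv) follows from $0\le V(v)\le\delta\|v\|^2$.
\end{proof}

The next lemma is the heart of the argument. In its application, $b$ will record the true coordinates that were discarded and $\gamma$ the false coordinates that were kept. The third term on the left of \eqref{key} is a reserve which will pay for looking ahead. Certifying convergence by combining a quadratic potential with quadratic constraints is a familiar method from control theory; see \cite{LRP}.

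\begin{lemma}\label{keylemma}
Let $h\in\R^d$, let $b$ be supported on $S$, and let $F$ be disjoint from $S$ with $|F|\le s$. Put $\alpha=(Mh)_S$, $\gamma=(Mh)_F$ and $h'=\alpha+\gamma+b$. Then
\begin{equation}\label{key}
V(h')+\kappa\|h'\|^2+V\big(b+\gamma-\tfrac23h\big)\le V(h)+\tfrac23\big(\|b\|^2-\|\gamma\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Introduce the vectors
\begin{gather*}
f=b-\alpha,\qquad \omega=\alpha+\tfrac13f,\qquad p=\omega+\gamma,\\
X=h-\tfrac13(5\alpha+4\gamma+f),\qquad Y=\alpha-\gamma+\tfrac12f,
\end{gather*}
and the numbers $J=\|X\|_M^2+\frac29\|Y\|_M^2$ and $L=\|f\|^2-\frac12\|f\|_M^2$. We claim that the right side of \eqref{key} equals
\begin{equation}\label{identity}
\Big[\|h'\|_M^2-2\ip{h'}{\omega}_M+\|\omega\|^2\Big]+\Big[2\|p\|^2-3\|p\|_M^2\Big]+J+\tfrac13L .
\end{equation}
Since $\ip h\alpha_M=\|\alpha\|^2$, $\ip h\gamma_M=\|\gamma\|^2$ and $\ip hf_M=\ip\alpha f$, we have
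\[
\|X\|_M^2=\|h\|_M^2-\tfrac{10}3\|\alpha\|^2-\tfrac83\|\gamma\|^2-\tfrac23\ip\alpha f+\tfrac19\|5\alpha+4\gamma+f\|_M^2 .
\]
Substitute this into \eqref{identity} and use $\|p\|^2=\|\omega\|^2+\|\gamma\|^2$. The Euclidean terms add up to
\[
3\|\omega\|^2-\tfrac{10}3\|\alpha\|^2-\tfrac23\|\gamma\|^2-\tfrac23\ip\alpha f+\tfrac13\|f\|^2
=-\|\alpha\|^2+\tfrac23\big(\|\alpha+f\|^2-\|\gamma\|^2\big).
\]
Together with $\|h\|_M^2$, this is the right side of \eqref{key}. The remaining terms are $M$-inner products of $\alpha,\gamma,f$. They cancel because of the polynomial identity
\begin{multline*}
(2\alpha+\gamma+f)\big(\gamma+\tfrac13f\big)-3\big(\alpha+\gamma+\tfrac13f\big)^2\\
+\tfrac19(5\alpha+4\gamma+f)^2+\tfrac29\big(\alpha-\gamma+\tfrac12f\big)^2-\tfrac16f^2=0 .
\end{multline*}
This proves the claim.

We now bound the pieces of \eqref{identity} from below. The first bracket is at least $V(h')$ by Lemma \ref{basic}(iii). The second is at least $(2-3\delta)\|p\|^2$, because $p$ is $2s$-sparse.

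Next let $\xi=b+\gamma-\frac23h$. Then $\xi=\frac56f-\zeta$ with $\zeta=\frac23X+\frac19Y$, and Cauchy--Schwarz gives $\|\zeta\|_M^2\le(\frac49+\frac1{18})J=\frac12J$. Applying Lemma \ref{basic}(iii) with the vector $\frac59f$,
\begin{align*}
V(\xi)&\le\big\|\tfrac5{18}f-\zeta\big\|_M^2+\tfrac{25}{81}\big(\|f\|^2-\|f\|_M^2\big)\\
&\le2\|\zeta\|_M^2+\tfrac{25}{162}\|f\|_M^2+\tfrac{25}{81}\big(\|f\|^2-\|f\|_M^2\big)\le J+\tfrac{25}{81}L .
\end{align*}
What is left of $J+\frac13L$ is $\frac2{81}L\ge\frac{2-\delta}{81}\|f\|^2$. Hence \eqref{identity} is at least
\[
V(h')+V(\xi)+(2-3\delta)\big(\|p\|^2+\tfrac1{81}\|f\|^2\big).
\]
Finally $h'=2\omega+\gamma+\frac13f$, so $\|h'\|^2\le(2\|p\|+\frac13\|f\|)^2\le13(\|p\|^2+\frac1{81}\|f\|^2)$.
\end{proof}

We now spend the reserve.

\begin{lemma}\label{step}
In the setting of Lemma \ref{keylemma}, let $0\le\eta\le1$ and
\[
\Delta=\|b\|^2-\|\gamma\|^2+4\eta\ip{b+\gamma}{Rh}.
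\]
Then $W(h')^2\le V(h)+\frac23\Delta$.
\end{lemma}

\begin{proof}
Let $\xi_\pm=b+\gamma\pm\frac23h$. Since $R\succeq0$, Lemma \ref{basic}(ii) gives
\[
-\tfrac83\ip{b+\gamma}{Rh}=\ip{\xi_-}{R\xi_-}-\ip{\xi_+}{R\xi_+}\le V(\xi_-).
\]
Therefore $\frac23(\|b\|^2-\|\gamma\|^2)\le\frac23\Delta+\eta V(\xi_-)$. Insert this in \eqref{key} and use $\eta\le1$.
\end{proof}

Our last lemma refines a triangle inequality of \cite{Ash} by restricting it to $T$.

\begin{lemma}\label{oracle}
For any $A$, $z$ and $\eta\ge0$, let $w=\ell-x^*$. Then
\[
\|H_{s,\eta}(z)-x^*\|\le\|w_T\|+\|(z-x^*)_S-w_T\| .
\]
\end{lemma}

\begin{proof}
By \eqref{score}, $\|z_U-\ell\|^2=\|\ell\|^2-\sum_{i\in U}\sigma_i$ for every $U$. So $\|z_\Omega-\ell\|\le\|z_S-\ell\|$. These two vectors agree outside $T$, and hence $\|z_\Omega-x^*-w_T\|\le\|z_S-x^*-w_T\|$. Now apply the triangle inequality.
\end{proof}

\subsection{Noiseless Convergence}
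It remains to see that the thresholding rule makes $\Delta$ non-positive.

\begin{theorem}\label{main}
Let $\|A\|_{op}\le1$ and $\delta_{2s}<2/3$, and let $y=Ax^*$ with $x^*$ $s$-sparse. For every $\eta\in[0,1]$ and every $s$-sparse $x^0$, the iterates of ILAT satisfy
\begin{equation}\label{rate}
\|x^t-x^*\|\le\frac{\rho^t}{\sqrt{1-\rho^2}}\,\|x^0-x^*\|,
\end{equation}
with $\rho<1$ as in \eqref{rho}. They also satisfy
\begin{equation}\label{rate2}
\|x^t-x^*\|\le\big(1+\sqrt{1+4\eta^2}\big)\,\delta_{2s}\,\|x^{t-1}-x^*\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $h=x^{t-1}-x^*$ and $b=-a^t_D$, and use the notation of Lemma \ref{keylemma}. By \eqref{errors}, $a^t_F=\gamma$ and
\[
x^t-x^*=(a^t-x^*)_T-a^t_D=\alpha+\gamma+b=h'.
\]
The scores are $\sigma_i=(a_i^t)^2-4\eta a^t_i(Rh)_i$. Thus
\[
\Delta=\sum_{i\in D}\sigma_i-\sum_{j\in F}\sigma_j\le0 .
\]
Lemmas \ref{step} and \ref{basic}(iv) give $W(x^t-x^*)\le\rho\,W(x^{t-1}-x^*)$. Iterating, and using $(\delta+\kappa)/\kappa=(1-\rho^2)^{-1}$, we obtain \eqref{rate}.

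For \eqref{rate2}, apply Lemma \ref{oracle} with $z=a^t$ and $w=M(I-2\eta G)h$. The matrices $G$ and $I-2\eta G$ commute with $M$ and have norm at most one, so they do not increase $\|\cdot\|_M$. By Lemma \ref{basic}(i), both $\|w_T\|$ and $\|(Rh)_S\|$ are then at most $\sqrt\delta\|h\|_M\le\delta\|h\|$. Since $(a^t-x^*)_S-w_T=2\eta(Rh)_S-w_F$ is a sum of orthogonal vectors, \eqref{rate2} follows.
\end{proof}

The contraction factor in \cite{Ash} is that of \eqref{rate2} with $\sqrt{\delta_{2s}}$ in place of $\delta_{2s}$. So the rate is also improved wherever \eqref{old} holds.

\subsection{Noisy Convergence}
Now let $x^*$ be arbitrary and $y=Ax^*+e$. As in \cite{Ash}, the target becomes $H_s(x^*)$ and the effective noise is $\tilde e=y-AH_s(x^*)$. The condition required there is $\delta_{2s}<(2+2\eta)^{-2}$.

\begin{theorem}\label{noisy}
Let $\|A\|_{op}\le1$ and $\delta_{2s}<2/3$. For every $\eta\in[0,1]$ and every $s$-sparse $x^0$,
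\[
\|x^t-H_s(x^*)\|\le\frac1{\sqrt{1-\rho^2}}\Big(\rho^t\|x^0-H_s(x^*)\|+\frac{11\|\tilde e\|}{1-\rho}\Big).
\]
\end{theorem}

\begin{proof}
Replace $x^*$ by $H_s(x^*)$. Put $\epsilon=\|\tilde e\|$ and $n=A^*\tilde e$. Then $\|n\|\le\epsilon$. Also $\|Mn\|\le\epsilon/2$, since $MGM\preceq\frac14I$. Define $h,b,\alpha,\gamma,h'$ as in the last proof. This time
\[
a^t-x^*=Mh+n,\qquad \tfrac12\nabla C(a^t)=g:=Rh-Mn,\qquad x^t-x^*=h'+n_T .
\]
The inequality $\sum_D\sigma_i\le\sum_F\sigma_j$ says that $\|b+2\eta g_T\|\le\|\gamma+n_F-2\eta g_T\|$. With $r=2\eta(Rh)_T$ it implies
\[
\|b+r\|\le\|\gamma-r\|+3\epsilon .
\]
By $R^2\preceq\frac14R$ and Lemma \ref{basic}(ii),
\[
\|\gamma-r\|\le\|\gamma\|+\sqrt{\ip h{Rh}}\le\sqrt{2V(h)}.
\]
Hence $\Delta=\|b+r\|^2-\|\gamma-r\|^2\le6\epsilon\sqrt{2V(h)}+9\epsilon^2$, and Lemma \ref{step} gives $W(h')\le\sqrt{V(h)}+3\epsilon$. Since $W(n_T)\le\epsilon$, we arrive at
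\[
W(x^t-x^*)\le\rho\,W(x^{t-1}-x^*)+4\epsilon .
\]
Iterate this and apply Lemma \ref{basic}(iv), noting that $\kappa=(\delta+\kappa)(1-\rho^2)$ and $\delta+\kappa\ge2/13$.
\end{proof}

\section{Average Case Analysis}\label{average}

From now on $c,K>0$ are absolute constants whose values may change, and $\lesssim$ and $\asymp$ hide such constants. For a symmetric matrix $N$, let $\|N\|_{(k)}$ be the largest operator norm of a principal submatrix of size at most $k$. We use the following standard facts, in which $g$ is a standard Gaussian vector in $\R^d$; see \cite{DS,Ver}.
\begin{enumerate}
\item[(P1)] For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
\item[(P2)] $\mathbb P\big(|\sum q_i(g_i^2-1)|>t\big)\le2\exp\big(-c\min\{t^2/\|q\|^2,\ t/\|q\|_\infty\}\big)$.
\item[(P3)] If $\theta$ is uniform on the unit sphere of $\R^n$, then $\mathbb P(|\ip\theta x|>t\|x\|)\le2e^{-cnt^2}$.
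\item[(P4)] There is a set of at most $9^k$ unit vectors in $\R^k$ on which $\max|\ip v{Nv}|\ge\frac12\|N\|_{op}$ for every symmetric $k\times k$ matrix $N$.
\end{enumerate}

We first consider a single thresholding. The average case theorem of \cite{Ash} bounds $\mathbb E\|H_{s,\eta}(z)-x^*\|/\|z-x^*\|$ by a constant below $2$ for small $\eta$. That constant tends to $2$ as $m/d\to0$, and then it is weaker than \eqref{golden}. In fact the ratio can be brought down to nearly $1$.

\begin{theorem}\label{onestep}
Fix $z\in\R^d$ and an $s$-sparse $x^*$. Let $A$ have i.i.d.\ $N(0,1/m)$ entries and let $y=Ax^*$. Then
\[
\mathbb E\|H_{s,1/2}(z)-x^*\|\le\|(z-x^*)_S\|+K\sqrt{\frac{s\log(ed/s)}m}\,\|z-x^*\| .
\]
\end{theorem}

\begin{proof}
Let $u=z-x^*$ and $w=(I-A^*A)u$. By Lemma \ref{oracle} the error is at most $\|u_S\|+2\max_{|U|\le2s}\|w_U\|$. To bound the maximum we may take $\|u\|=1$. By rotation invariance, $w$ is distributed as
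\[
(1-\|Au\|^2)u+m^{-1/2}\|Au\|\,(g-\ip gu u),
\]
with $g$ independent of $Au$. We have $\mathbb E|1-\|Au\|^2|\le\sqrt{2/m}$, $\mathbb E\|Au\|\le1$ and $\mathbb E|\ip gu|\le1$. Finally, (P2) and a union bound give $\mathbb E\max_{|U|\le2s}\|g_U\|\lesssim\sqrt{s\log(ed/s)}$.
\end{proof}

The first term is the error made by an oracle that knows $S$. Taking $z=0$ shows that its coefficient cannot be lowered.

We turn to the whole algorithm, where the points to be thresholded depend on $A$. If $\|A\|_{op}\le1$, then $\tr G\le m$, which forces $\delta_{2s}\ge1-m/d$. So \eqref{old} requires $m>3d/4$, and even Theorem \ref{main} requires $m>d/3$. With fewer measurements the gradient step is very short. The next lemma shows that an accurate look ahead point compensates for this. The important feature is the square root in \eqref{hyp}.

\begin{lemma}\label{long}
Let $y=Ax^*$ with $x^*$ $s$-sparse, and let $\eta\ge0$. Suppose that for some $\mu\in(0,1]$,
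\begin{equation}\label{hyp}
\|G-\mu I\|_{(3s)}\le\frac\mu4,\qquad \|M-2\eta R\|_{(3s)}\le\frac{\sqrt\mu}{16}.
\end{equation}
Then $\|x^t-x^*\|\le2(1-\mu/2)^{t/2}\|x^0-x^*\|$ for every $s$-sparse $x^0$.
\end{lemma}

\begin{proof}
We measure the error so that overshooting counts double. Let $\psi_i(r)=2|r|$ if $rx_i^*>0$ and $\psi_i(r)=|r|$ otherwise, and put $\psi(v)^2=\sum_i\psi_i(v_i)^2$. Each $\psi_i$ is non-negative, subadditive and positively homogeneous, so $\psi$ is too. Also $\|v\|\le\psi(v)\le2\|v\|$.

Let $h=x^{t-1}-x^*$, $u=Mh$ and $w=(M-2\eta R)h$. The union of $T$ and the support of $h$ has at most $3s$ elements. Writing $u=(1-\mu)h-(G-\mu I)h$, we get from \eqref{hyp} that
\begin{equation}\label{two}
\psi(u_T)\le(1-\mu/2)\psi(h),\qquad 64\|w_T\|^2\le\tfrac\mu4\psi(h)^2 .
\end{equation}
The new error equals $u$ on $\Omega$, equals $-x^*$ on $D$, and vanishes elsewhere. So
\[
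\psi(x^t-x^*)^2=\psi(u_T)^2+\sum_{i\in D}L_i,\qquad L_i=(x_i^*)^2-\psi_i(u_i)^2 .
\]

Match each $i\in D$ with a distinct $j\in F$. By \eqref{score}, $\sigma_i\le\sigma_j\le\ell_j^2=w_j^2$. We claim that $L_i\le64w_i^2+2w_j^2$. We may assume $L_i>0$ and, by symmetry, $x_i^*>0$. Then $-x_i^*<u_i<x_i^*/2$. If $|w_i|\ge x_i^*/8$, then $L_i\le64w_i^2$. Otherwise $2|w_i|\le(x_i^*-u_i)/2$, and
\[
w_j^2\ge\sigma_i=(x_i^*+u_i)(x_i^*-u_i+2w_i)\ge\tfrac12\big((x_i^*)^2-u_i^2\big)\ge\tfrac12L_i .
\]
This proves the claim. Summing it and using \eqref{two},
\[
\psi(x^t-x^*)^2\le\big((1-\mu/2)^2+\mu/4\big)\psi(h)^2\le(1-\mu/2)\psi(h)^2 .\qedhere
\]
\end{proof}

Call $A$ a \emph{normalized Gaussian matrix} if $A=\Gamma/\|\Gamma\|_{op}$, where $\Gamma$ is $m\times d$ standard Gaussian and $2\le m\le d/2$. Let $1=\lambda_1\ge\dots\ge\lambda_m$ be the non-zero eigenvalues of $G$, with mean $\bar\lambda$. Define
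\[
\mu=\frac{\tr G}d,\qquad \nu=\frac{\tr R}d,\qquad \eta_*=\frac{1-\mu}{2\nu}.
\]
The weight $\eta_*$ is computed from $A$ alone, and it makes $M-2\eta_*R$ traceless. Traceless error operators play a similar role in orthogonal AMP \cite{MP}. Two probabilistic lemmas will verify \eqref{hyp}.

\begin{lemma}\label{spectrum}
With probability at least $1-Ke^{-cm}$,
\begin{equation}\label{spec}
\lambda_m\ge c,\qquad 1-\lambda_m\le K\sqrt{m/d},\qquad \frac1m\sum_k(\lambda_k-\bar\lambda)^2\ge \frac{cm}d .
\end{equation}
On this event $\mu\asymp m/d$ and $\nu\asymp(m/d)^{3/2}$, and both $G/\mu$ and $R/\nu$ have operator norm at most $Kd/m$.
\end{lemma}

\begin{proof}
Fact (P1) with $t=\sqrt m/4$ gives the first two bounds, and also $\|\Gamma\|_{op}\le2\sqrt d$. The sum of the squared deviations of the eigenvalues of $\Gamma\Gamma^*$ from their mean is at least $\sum_i\sum_{j\ne i}(\Gamma\Gamma^*)_{ij}^2$. Each inner sum is a product of independent $\chi^2_d$ and $\chi^2_{m-1}$ variables. By (P2), all of them exceed $md/4$ except with probability $Ke^{-cm}$. Dividing by $m\|\Gamma\|_{op}^4$ gives the third bound.

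It follows that
\[
\sum_k(1-\lambda_k)\ge\frac{\sum_k(1-\lambda_k)^2}{1-\lambda_m}\gtrsim m\sqrt{m/d}.
\]
So $\tr R=\sum\lambda_k(1-\lambda_k)\asymp m\sqrt{m/d}$, while $\|R\|_{op}\lesssim\sqrt{m/d}$ and $\tr G\asymp m$.
\end{proof}

\begin{lemma}\label{haar}
Let $N=Q\Lambda Q^*$, where $Q$ is a Haar orthogonal matrix and $\Lambda\succeq0$ is a fixed diagonal matrix of rank at most $m$ with $\|\Lambda\|_{op}\le Ld/m$. For $0<\epsilon\le1$ and $k\le d$,
\[
\mathbb P\Big(\big\|N-\tfrac{\tr N}dI\big\|_{(k)}>L\epsilon\Big)\le4(9ed/k)^ke^{-c\epsilon^2m}.
\]
\end{lemma}

\begin{proof}
For a fixed unit vector $v$, the variable $\ip v{Nv}-\frac{\tr N}d$ is distributed as
\[
\frac{\sum_i\Lambda_{ii}(g_i^2-1)-\frac{\tr N}d(\|g\|^2-d)}{\|g\|^2}.
\]
By (P2), except with probability $4e^{-c\epsilon^2m}$, the sum is at most $\epsilon Ld/8$ in magnitude and $|\|g\|^2-d|\le\epsilon d/8$. Since $\tr N\le Ld$, the quotient is then at most $L\epsilon/2$ in magnitude. Apply (P4) on each of the at most $(ed/k)^k$ supports of size $k$.
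\end{proof}

The law of $G$ is invariant under orthogonal conjugation. Hence, after conditioning on the eigenvalues, Lemma \ref{haar} applies to non-negative functions of $G$ that vanish at zero.

\begin{theorem}\label{gauss}
Let $A$ be a normalized Gaussian matrix with
\[
m\ge K\sqrt{ds\log(ed/s)} .
\]
With probability at least $1-Ke^{-cm^2/d}$, we have $\eta_*\asymp(d/m)^{3/2}$, and ILAT with weight $\eta_*$ and $y=Ax^*$ satisfies
\[
\|x^t-x^*\|\le2\,(1-cm/d)^{t}\,\|x^0-x^*\|
\]
for all $s$-sparse $x^*$ and $x^0$.
\end{theorem}

\begin{proof}
For $K$ large, the hypothesis and $m\le d/2$ force $3s\le d$. Condition on eigenvalues satisfying \eqref{spec}. The matrices $G/\mu$ and $R/\nu$ have trace $d$. Apply Lemma \ref{haar} to each, with $k=3s$ and with $\epsilon$ a small multiple of $\sqrt{m/d}$. This gives
\[
\|I-G/\mu\|_{(3s)}\le\sqrt\mu/16,\qquad\|I-R/\nu\|_{(3s)}\le\sqrt\mu/16,
\]
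except with probability $8(3ed/s)^{3s}e^{-cm^2/d}$. The assumption on $m$ absorbs the factor $(3ed/s)^{3s}$. Since
\[
M-2\eta_*R=\mu(I-G/\mu)+(1-\mu)(I-R/\nu),
\]
both conditions in \eqref{hyp} hold, and Lemma \ref{long} applies.
\end{proof}

\section{Counterexamples}\label{counter}

We give three examples. The first shows that $2/3$ is the exact threshold in Theorem \ref{main}, even for the start $x^0=0$. The second shows that the theorem needs some bound on $\eta$. The third shows that the number of measurements in Theorem \ref{gauss} has the right order.

\begin{theorem}\label{sharp}
Let $s\ge2$ and $n\ge4s^2$. There are an $(n+1)\times(n+2)$ matrix $A$ with
\[
\|A\|_{op}=1,\qquad\delta_{2s}=\frac23+\frac{2(s-1)}{3n},
\]
and an $s$-sparse $x^*$ such that, for every $\eta\geq0$, ILAT started at $0$ has $x^t=x^1\ne x^*$ for all $t\ge1$.
\end{theorem}

\begin{proof}
Let $v=(1,-1,n^{-1/2},\dots,n^{-1/2})\in\R^{n+2}$, and let the rows of $A$ be an orthonormal basis of $v^\perp$. Then $M=vv^*/3$, which gives the value of $\delta_{2s}$. Also $R=0$, so the scores are $(a_i^t)^2$ for every $\eta$. Put
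\[
\tau=\frac1{2-(s-1)/n}\in\big(\tfrac12,1\big),\qquad\beta=\frac{(3\tau-1)\sqrt n}{s-1}>1 .
\]
Let $x^*=(1,0,\beta,\dots,\beta,0,\dots,0)$, with $s-1$ copies of $\beta$. Then $\ip v{x^*}=3\tau$, so $a^1=x^*-\tau v$. The entries of $a^1$ in positions $2,\dots,s+1$ exceed $1/2$, and all the others have magnitude less than $1/2$. So these positions are selected, and $x^1\ne x^*$. Now
\[
\ip v{x^1-x^*}=-1-\tau-\tau(s-1)/n=-3\tau=\ip v{x^0-x^*}.
\]
Therefore $a^2=a^1$, and the iteration never moves again.
\end{proof}

The value $2/3$ corresponds to a restricted condition number of $3$. The same number occurs in the two-dimensional example of a spurious minimum in matrix sensing in \cite{ZJSL}.

For the second example let $s=2$, $v=(1,-1,0)$ and $A=(I-vv^*/5)^{1/2}$. Then $\|A\|_{op}=1$ and $\delta_{2s}=2/5$. Take $x^*=(1,1,0)$ and $x^0=(0,\frac56,0)$. We find $a^1=(\frac56,\frac76,0)$ and $R(x^0-x^*)=(-\frac1{10},\frac1{10},0)$. If $\eta\ge3$, the second score is negative, so $x^1=(\frac56,0,0)$. By symmetry $x^2=x^0$, and ILAT cycles.

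For the third example we construct false fixed points. The study of IHT with Gaussian matrices through its fixed points goes back to Cartis and Thompson \cite{CT}. Here we must also control the sign of the look ahead gradient on the false support.

\begin{theorem}\label{lower}
There are absolute constants $c_0,c>0$ with the following property. Let $A$ be a normalized Gaussian matrix, with $s\le d^{c_0}$ and $d^{1/4}\le m\le d^{3/4}$. With probability tending to one as $d\to\infty$, there are $s$-sparse vectors $x\neq x^*$ such that $x$ is a fixed point of ILAT with $y=Ax^*$
\begin{enumerate}
\item[(a)] for every $\eta\ge0$, if $m\le c\sqrt{ds\log d}$;
\item[(b)] for every $\eta\in[0,1]$, if $m\le c\,d^{2/3}(s\log d)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $c_0\le1/10$. The constants below do not depend on $c_0$. Let $\Pi$ be the orthogonal projection onto the range of $G$, and put
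\[
\hat G=G/\mu,\qquad \hat R=R/\nu,\qquad B=(\mu/\nu)(\Pi-G).
\]
Then $\hat R=\hat GB$. On the event \eqref{spec}, the numbers $t_k=(\mu/\nu)(1-\lambda_k)$ lie in $[0,K]$. Write $\bar t$ for their mean and $\operatorname{var}(t)$ for their variance, so that $\operatorname{var}(t)\asymp1$.

Apply Lemma \ref{haar} with $k=3s$ and $\epsilon=1/(\sqrt s\log d)$. Since $m/(s^2\log^3d)\to\infty$, with probability tending to one we have \eqref{spec} and
\begin{equation}\label{five}
\big\|N-\tfrac{\tr N}dI\big\|_{(3s)}=o(s^{-1/2})\quad\text{for }N=\hat G,\ \hat R,\ \tfrac dm\Pi,\ \tfrac dmB,\ \tfrac dmB^2 .
\end{equation}

Fix $\Omega=\{1,\dots,s\}$, and let $\hat G_{\Omega\Omega}$ be the corresponding principal block. For $x^*$ supported on $\Omega^c$, let $x=\hat G_{\Omega\Omega}^{-1}(\hat Gx^*)_\Omega$ be the least squares solution on $\Omega$. Put $h=x-x^*$, so that $(Gh)_\Omega=0$. Define a linear map $Z:\R^{\Omega^c}\to\R^{2s}$ by
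\[
Zx^*=\big(h_\Omega,\ -(\hat Rh)_\Omega\big).
\]
We will find an $x^*$ for which every entry of $Zx^*$ is large and positive.

First we estimate the singular values of $Z$ on the event just described. Let $\alpha,\beta$ be supported on $\Omega$ with $\|\alpha\|^2+\|\beta\|^2=1$, and put $p=\hat G_{\Omega\Omega}^{-1}(\alpha-(\hat R\beta)_\Omega)$. From the definitions,
\[
Z^*(\alpha,\beta)=(\hat Gp+\hat R\beta)_{\Omega^c},\qquad(\hat Gp+\hat R\beta)_\Omega=\alpha .
\]
By \eqref{five}, $\|p-(\alpha-\beta)\|=o(1)$, so $\|p\|^2+\|\beta\|^2\asymp1$. The non-zero eigenvalues of $\hat G$ are all of order $d/m$. Using \eqref{five} again,
\begin{align*}
\|\hat Gp+\hat R\beta\|^2&\asymp\frac{d^2}{m^2}\|\Pi p+B\beta\|^2\\
&=\frac dm\Big(\|p+\bar t\beta\|^2+\operatorname{var}(t)\|\beta\|^2+o(1)\Big)\asymp\frac dm .
\end{align*}
Subtracting $\|\alpha\|^2\le1$ does not change this order. So, with probability tending to one, all $2s$ singular values of $Z$ are of order $\sqrt{d/m}$.

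Next we choose $x^*$. Conjugating $G$ by an orthogonal map $O$ of $\R^{\Omega^c}$ replaces $Z$ by $ZO^*$. So the law of $Z$ is invariant under right multiplication by orthogonal matrices. Condition only on $ZZ^*$, and suppose the singular values are as above. Let $\mathbf 1\in\R^{2s}$ be the vector of ones, and put
\[
\zeta=Z^*(ZZ^*)^{-1}\mathbf 1,\qquad \theta=\zeta/\|\zeta\| .
\]
Then $\|\zeta\|\lesssim\sqrt{sm/d}$, and $\theta$ is uniform on the unit sphere of $\R^{\Omega^c}$.

Let $x^*$ be the indicator of the $s$ largest entries of $\theta$. The number of entries of a standard Gaussian vector in $\R^{d-s}$ that exceed $\sqrt{\log d}$ is binomial with mean $d^{1/2-o(1)}$. Hence $\ip\theta{x^*}\ge\frac s2\sqrt{(\log d)/d}$ with probability tending to one. Now
\[
Zx^*=\frac{\ip\theta{x^*}}{\|\zeta\|}\mathbf 1+Z(I-\theta\theta^*)x^* .
\]
The coefficient of $\mathbf 1$ is at least $2\tau$, where $\tau=c_1\sqrt{s(\log d)/m}$ and $c_1>0$ is absolute. Given $\theta$, each row of $Z(I-\theta\theta^*)$ is uniform on a sphere in $\theta^\perp$ of radius at most $K\sqrt{d/m}$. By (P3), its inner product with $x^*$ exceeds $\tau$ in magnitude with probability at most $2d^{-c_2}$, where $c_2>0$ is absolute. Choose $c_0<c_2$ and take a union bound over the $2s$ rows. With probability tending to one, every entry of $Zx^*$ is at least $\tau$.

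Finally we compare scores, on the intersection of this event with \eqref{spec} and \eqref{five}. The gradient step from $x$ is $a=x-Gh$, so $a_\Omega=x=h_\Omega$. For $j\in\Omega$,
\[
\sigma_j=h_j^2-4\eta\nu h_j(\hat Rh)_j\ge\tau^2(1+4\eta\nu).
\]
For $i\notin\Omega$ we have $|h_i|\le1$. Also $h$ is $2s$-sparse, and \eqref{five} gives $\|h\|\le2\sqrt s$. So \eqref{five} yields $|(\hat Gh)_i|\le2$ and $|(\hat Rh)_i|\le2$, and
\[
\sigma_i=(Gh)_i^2+4\eta(Gh)_i(Rh)_i\le4\mu(\mu+4\eta\nu).
\]
Thus $\Omega$ is selected, and $x$ is a fixed point, whenever
\[
4\mu(\mu+4\eta\nu)<\tau^2(1+4\eta\nu).
\]
Recall that $\nu\le\mu\le m/d$. The inequality holds for all $\eta\ge0$ if $4m/d<\tau^2$, which gives (a). It holds for all $\eta\le1$ if $20(m/d)^2<\tau^2$, which gives (b).
\end{proof}

\section{Conclusions}

For matrices of norm one, the restricted isometry threshold of ILAT is exactly $\delta_{2s}=2/3$ throughout the range $0\le\eta\le1$. The deterioration with $\eta$ in \eqref{old} therefore came from the proof and not from the algorithm.

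The benefit of looking ahead appears at larger weights. Let $s\le d^{c_0}$, and let $m$ lie between $K\sqrt{ds\log d}$ and $c\,d^{2/3}(s\log d)^{1/3}$. For normalized Gaussian matrices in this range, with high probability the weight $\eta_*$ gives global convergence while no weight in $[0,1]$ does.

These statements concern ILAT with the normalization and step size of \cite{Ash}. They are not limits on sparse recovery in general. Basis pursuit succeeds for $\delta_{2s}<1/\sqrt2$ \cite{CZ}, and IHT with a rescaled or adaptive step needs only order $s\log(ed/s)$ Gaussian measurements \cite{BD,NIHT}.

Several questions remain. We do not know how far past $\eta=1$ the threshold $2/3$ persists, although for arbitrary starting points it has dropped by $\eta=3$. Theorem \ref{lower} produces bad starting points, and we have not shown that the particular start $x^0=0$ fails in the same range. It would also be good to remove the restriction $s\le d^{c_0}$ from that theorem.

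\end{document}
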